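# Efficient by Default: Edge Effects in Central Limit Theorems for DEA and FDH Efficiency Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference about mean efficiency from data envelopment analysis (DEA) and free disposal hull (FDH) scores rests on a bias expansion of Kneip, Simar and Wilson. Its rates depend on the numbers $p$ of inputs and $q$ of outputs only through $p+q$. This paper shows that the split matters. In the input orientation, a firm whose outputs cannot be matched by the rest of the sample is efficient by default. We assume a smooth frontier, a density that is positive at the frontier, and a bounded design density whose support has a regular edge. The edge then adds to the stated remainder a term of order at most $n^{-2/(q+1)}$ for variable returns DEA and $n^{-1/q}$ for FDH, and these orders are attained. The stated remainder is therefore correct, up to logarithms, if $q<2p$ (DEA) or $q\le p$ (FDH). Otherwise it can fail, even under the original assumptions. The root-$n$ limit theorem for the jackknifed mean can fail with one input and three outputs (DEA) or two outputs (FDH). For convex output supports on which inefficiency can occur everywhere, it holds in these two cases if and only if the expected number of default firms is $o(\sqrt n)$. In one FDH design, the 95 percent interval has limiting coverage of 22 percent. A modified score restores the expansion for all $p$ and $q$.

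## 1 Introduction

Averages of DEA and FDH scores are a standard summary of the performance of an industry. Kneip, Simar and Wilson (2013, 2015; hereafter KSW) supplied the theory for such averages. They expand the bias of a score at a random sample point as $C_0n^{-\kappa}$ plus a remainder, and remove the first term by a half-sample jackknife. The size of the remainder determines when root-$n$ inference is possible. Their results underlie later tests of model structure (Kneip et al., 2016), limit theorems for aggregate efficiency (Simar and Zelenyuk, 2018), and finite-sample refinements (Simar and Zelenyuk, 2020; Nguyen et al., 2022; Simar et al., 2023). To our knowledge the remainder has not been re-examined.

All the rates in this theory are functions of $p+q$. Yet an input-oriented score contracts inputs and holds outputs fixed. If the other firms cannot match a firm's outputs, its score is one, whatever its inputs. Such firms lie at the edge of the data, in what KSW call the observable boundary, and their frequency is governed by $q$. How much do they contribute to mean efficiency, and does the jackknife remove their contribution?

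This paper answers both questions under the smoothness and support conditions of Section 2. The edge has its own exponent, which depends on $q$ alone. We prove upper bounds for all $(p,q)$ and show that the edge term is attained. When outputs are numerous relative to inputs, this term exceeds the remainder and the variance bound stated by KSW. We then determine in which dimensions their root-$n$ theorem survives. In the two cases where it does not, we give a necessary and sufficient condition for convex output supports. Their subsample theorem survives under our conditions. A modified score removes the edge term.

The ingredients have precedents. Default firms are those whose super-efficiency program (Andersen and Petersen, 1993) is infeasible, a phenomenon studied deterministically by Seiford and Zhu (1999). Their expected number is related to classical counts of vertices of random polytopes (Bárány and Larman, 1988) and of maxima in planar regions (Bai et al., 2001). Han and Wellner (2016) found that a curved design support slows the minimax rate in convex regression with Gaussian errors. Here the edge enters at second order in the bias, and it must be separated from the interior term with its dependence on $p$ intact.

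Section 2 sets out the model. Section 3 gives the results on moments, and Section 4 their consequences for inference. Section 5 introduces the modified score. Proofs are collected in Section 6. Section 7 solves one design exactly, and Section 8 concludes. Numbers of KSW's theorems and equations refer to the 2013 version, against which our statements were checked.

## 2 DEA and FDH Estimators and the Edge of the Data

Let $\Psi\subset\mathbb R_+^{p+q}$ be the production set, with $p,q\ge1$, and let
$$\theta(x,y)=\inf\{\theta>0\mid(\theta x,y)\in\Psi\}.$$
The FDH estimator $\widehat\theta(x,y\mid\mathcal X_n)$ replaces $\Psi$ by the free disposal hull of the sample $\mathcal X_n=\{(X_i,Y_i)\}_{i=1}^n$. The variable returns to scale (VRS) DEA estimator uses the convex hull of that set. We take $\inf\emptyset=\infty$ and write
$$\theta_i=\theta(X_i,Y_i),\qquad e_i=\widehat\theta(X_i,Y_i\mid\mathcal X_n)-\theta_i .$$
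Put $m=p+q$ and $d=m-1$. Three exponents will be used.

| | interior, $\kappa$ | KSW remainder, $\kappa^*$ | edge, $\gamma$ |
|---|---|---|---|
| VRS | $2/(m+1)$ | $3/(m+1)$ | $2/(q+1)$ |
| FDH | $1/m$ | $2/m$ | $1/q$ |

Always $\gamma>\kappa$. The inequality $\gamma<\kappa^*$ is equivalent to $p\gamma<1$. It means $q\ge2p$ for VRS and $q>p$ for FDH.

Describe a point by its input mix $v=(x^1,\dots,x^{p-1})/|x|_1$, its outputs, and its distance from the frontier. Let $u=u(x,y)=(v,y)\in\mathbb R^d$, and define
$$\phi(u)=\theta(x,y)x,\qquad \xi_t(u)=\big((1+t)\phi(u),y\big).$$
With $U_i=u(X_i,Y_i)$ and $T_i=1/\theta_i-1$, we have $(X_i,Y_i)=\xi_{T_i}(U_i)$. We call $U$ the design point, its support $\mathcal U$, and $\partial\mathcal U$ the edge.

**Assumption 2.1.** *The observations are iid in $\Psi$. The set $\Psi$ is closed, inputs and outputs are freely disposable, and in the VRS case $\Psi$ is convex.*

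**Assumption 2.2.** *$\mathcal U$ is compact. On a neighborhood of $\mathcal U$ (relative to $y\ge0$), $\phi$ has positive components and is $C^3$ (VRS) or $C^2$ (FDH). At each $\xi_0(u)$, $u\in\mathcal U$, the frontier has positive definite second fundamental form (VRS) or a normal vector without zero components (FDH).*

**Assumption 2.3.** *$(U,T)$ has a density $f$, and the marginal density of $U$ is bounded. The sections $\mathcal U_t=\{u\mid(u,t)\in\operatorname{supp}f\}$ are nonincreasing in $t\ge0$. For some $t_0>0$, $f$ is Lipschitz and bounded away from zero on $\operatorname{supp}f\cap\{t\le t_0\}$.*

**Assumption 2.4.** *For all small $t\ge0$, $\mathcal U_t$ contains the points of $\mathcal U$ at distance at least $Ct$ from the edge. Each point of the edge has a neighborhood with Cartesian coordinates $(w,s)\in\mathbb R^{d-1}\times\mathbb R$ in which, for all small $t$, $\mathcal U_t=\{s\ge\psi_t(w)\}$. Here $\psi_t$ is a difference of two convex functions whose Lipschitz constants are bounded uniformly in $t$.*

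If $T$ is independent of $U$, Assumption 2.4 holds whenever $\mathcal U$ is a convex body or a $C^2$ domain.

By the *KSW conditions* we mean the hypotheses of their Theorems 3.1 and 3.3. Besides Assumption 2.1, they require the following.

- The density of $(X,Y)$ is $C^1$ on its support $\mathcal D$.
- The radial projections of $\mathcal D$ on the frontier form a compact subset of $\mathcal D$, on which the density is positive.
- For FDH, $\theta$ is $C^2$ with nonzero first partial derivatives.
- For VRS, $\theta$ is $C^3$, and the open segment between two points of $\mathcal D$ with different $u$ is interior to $\mathcal D$.

The next lemma shows that our conditions cover compact convex supports of this kind.

**Lemma 2.1.** *Let Assumptions 2.1–2.2 hold. Suppose $(X,Y)$ has a $C^1$ density on a compact convex support $\mathcal D$, and that every $\xi_0(u)$, $u\in\mathcal U$, lies in $\mathcal D$ and has positive density. Then Assumptions 2.3–2.4 hold.*

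Define $\Delta(u\mid\mathcal X)=\widehat\theta(\xi_0(u)\mid\mathcal X)-1\in[0,\infty]$, and let $\Delta_i$ be its value at $U_i$ when observation $i$ is left out. A firm's score is the smaller of one and its leave-one-out score. Hence
$$e_i=\theta_iM_i,\qquad M_i=\min(T_i,\Delta_i).\tag{2.1}$$
Firm $i$ is **efficient by default** if $\Delta_i=\infty$. This happens exactly when no other output vector (FDH), or no convex combination of the others (VRS), is at least $Y_i$. Put
$$\rho_n=\Pr(\Delta_1=\infty),\qquad\rho_n^*=E\big[(1-\theta_1)1\{\Delta_1=\infty\}\big].$$

Throughout, $c$ and $C$ are positive constants that may depend on the distribution. The symbol $\widetilde O$ allows an extra power of $\log n$. A quantity is *negligible* if it is $o(n^{-k})$ for every $k$.

## 3 Asymptotic moments of efficiency estimators

KSW state that $Ee_1=C_0n^{-\kappa}+\widetilde O(n^{-\kappa^*})$ and $\operatorname{VAR}(e_1)=\widetilde O(n^{-\kappa^*})$. The following result takes the edge into account.

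**Theorem 3.1.** *Under Assumptions 2.1–2.4, for either estimator, there is $C_0\in(0,\infty)$ such that $R_n=Ee_1-C_0n^{-\kappa}$ satisfies*
$$\rho_n^*-\widetilde O(n^{-\kappa^*})\ \le\ R_n\ \le\ \widetilde O(n^{-\kappa^*})+O(n^{-\gamma}).\tag{3.1}$$
*Moreover,*
$$Ee_1^2=O(n^{-2\kappa}+n^{-\gamma}),\tag{3.2}$$
*with an extra factor $\log n$ in the VRS case when $p=q+1$.*

The term $n^{-\gamma}$ cannot be improved.

**Theorem 3.2.** *The following hold for either estimator.*

*(i) For all $p,q$, some distribution satisfying Assumptions 2.1–2.4 has $\rho_n^*\ge cn^{-\gamma}$ and $\operatorname{VAR}(e_1)\ge cn^{-\gamma}$ for all large $n$.*

*(ii) For all $p,q$ and $\epsilon>0$, some distribution satisfying both Assumptions 2.1–2.4 and the KSW conditions has these properties with $\gamma+\epsilon$ in place of $\gamma$. If $p=1$, one may take $\epsilon=0$.*

*(iii) Let $p=1$, $q\ge2$ and $a_n\to0$. Some distribution satisfying the KSW conditions has $Ee_1\ge a_n$ for infinitely many $n$.*

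Since $R_n=o(n^{-\kappa})$, no other choice of $C_0$ can absorb the edge term. Thus KSW's bias and variance bounds, their (3.1)–(3.2) and (3.9)–(3.10), are false under their conditions when $q\ge2p$ (VRS) or $q>p$ (FDH). For all other $(p,q)$, Theorem 3.1 confirms them up to logarithms under our conditions. For VRS with $q<p-1$, it improves their variance bound to $O(n^{-4/(m+1)})$, the rate at a fixed point. Part (iii) shows that, without some restriction such as a bounded design density, even the leading term can fail.

The discrepancy arises in KSW's (6.16)–(6.21). That calculation in effect lets only one coordinatewise distance to the edge be small at a time. At a curved or oblique edge, these distances are small together. All of KSW's simulations have $p\ge q$, outside the affected range.

## 4 Asymptotic distribution of the jackknifed mean

Let $\mu_\theta$ and $\sigma_\theta^2$ be the mean and variance of $\theta_1$. Let $\overline\theta_n$ and $\widehat\mu_n$ be the averages of the true and estimated scores. For even $n$, compute the scores separately in the two halves of the sample, and let $\widehat\mu^*_{n/2}$ be their average. KSW's bias estimate and jackknifed mean are
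$$\widehat B_n=\frac{\widehat\mu^*_{n/2}-\widehat\mu_n}{2^\kappa-1},\qquad\widehat\mu_n^J=\widehat\mu_n-\widehat B_n .$$
Their root-$n$ interval (4.22) rests on
$$\sqrt n\,(\widehat\mu_n^J-\mu_\theta)\xrightarrow{\mathcal L}N(0,\sigma_\theta^2),\tag{4.1}$$
which they assert whenever $\kappa^*>1/2$. This means $m\le4$ for VRS and $m\le3$ for FDH.

**Lemma 4.1.** *Under Assumptions 2.1–2.4,*
$$\widehat\mu_n=\overline\theta_n+C_0n^{-\kappa}+Z_n+\eta_n,$$
*where $Z_n\ge0$, $EZ_n=R_n+\widetilde O(n^{-\kappa^*})$, and*
$$\|\eta_n\|_2=\widetilde O(n^{-\kappa^*})+o(n^{-1/2}),\qquad\|Z_n\|_2=\widetilde O(n^{-\kappa^*})+O(n^{-\gamma})+o(n^{-1/2}).$$

Let $Z^*_{n/2}$ be the average of the two half-sample versions of $Z_n$. The jackknife cancels $C_0n^{-\kappa}$ and leaves
$$\widehat\mu_n^J-\overline\theta_n=\frac{2^\kappa Z_n-Z^*_{n/2}}{2^\kappa-1}+\eta_n',\tag{4.2}$$
where $\eta_n'$ obeys the same bound as $\eta_n$.

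**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold.*

*(i) If $\kappa^*>1/2$ and $\gamma>1/2$, then (4.1) holds.*

*(ii) If $\kappa\le1/2$, let $\widehat\mu_{n_\kappa}$ be the average of the first $n_\kappa=[n^{2\kappa}]$ full-sample scores. Then $n^\kappa(\widehat\mu_{n_\kappa}-\widehat B_n-\mu_\theta)\xrightarrow{\mathcal L}N(0,\sigma_\theta^2)$.*

**Proof.** Part (i) follows from (4.2). For (ii), with bars denoting averages, write the quantity in parentheses as
$$(\overline\theta_{n_\kappa}-\mu_\theta)+(\overline e_{n_\kappa}-\overline e_n)+(\widehat\mu_n^J-\overline\theta_n).$$
By exchangeability, the second term has second moment at most $Ee_1^2/n_\kappa=o(n^{-2\kappa})$. The third is $o_p(n^{-\kappa})$ by (4.2). The first gives the limit. ∎

Part (ii) is KSW's subsample theorem. Part (i) covers their root-$n$ range except for two *critical cases*: VRS with $(p,q)=(1,3)$, and FDH with $(p,q)=(1,2)$. In both, $\gamma=1/2$ and $\mathcal U$ is the support of the outputs.

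**Theorem 4.2.** *In a critical case, let Assumptions 2.1–2.4 hold, let $\mathcal U$ be convex, and let $\mathcal U_t=\mathcal U$ for some $t>0$.*

*(i) The limit (4.1) holds if and only if $\sqrt n\,\rho_n\to0$.*

*(ii) For FDH, (4.1) holds if and only if $\mathcal U$ has a greatest element in the componentwise order.*

*(iii) For VRS, (4.1) holds if $\mathcal U$ is a polytope. It fails if the edge is $C^2$ with positive curvature near some point whose outer normal has positive components.*

The criterion in (i) concerns an observable count, since $n\rho_n$ is the expected number of infeasible super-efficiency programs. Under the conditions of the theorem, FDH inference is valid for outputs supported on a rectangle with sides parallel to the axes. It is invalid on a disc, or on the triangle of Section 7. The distributions constructed for Theorem 3.2(ii) with $p=1$ have a ball as $\mathcal U$ and satisfy the conditions of Theorem 4.2. Hence (4.1) can fail under the KSW conditions in both critical cases.

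## 5 Extension to a Modified Score

The edge term disappears if a firm may be compared with peers that produce slightly less, at a penalty. Relaxing outputs is a known remedy for infeasible super-efficiency programs (Cook et al., 2009; Lee et al., 2011). We use the idea to cap the estimation error. Put $\epsilon_n=n^{-1/m}\log n$ and $\delta_n=\epsilon_n\log n$, and define
$$\widetilde\theta_i=\min\Big\{\widehat\theta(X_i,Y_i\mid\mathcal X_n),\ \widehat\theta\big(X_i,(Y_i-\epsilon_n\mathbf 1)_+\mid\mathcal X_n\big)+\delta_n\Big\}.$$

**Theorem 5.1.** *Under Assumptions 2.1–2.4, for either estimator and all $p,q$,*
$$E(\widetilde\theta_1-\theta_1)=C_0n^{-\kappa}+\widetilde O(n^{-\kappa^*}),\qquad E(\widetilde\theta_1-\theta_1)^2=O(n^{-2\kappa}),$$
*with $C_0$ as in Theorem 3.1. If $\kappa^*>1/2$, the jackknifed mean of the modified scores satisfies (4.1).*

By Theorem 3.2(i), the ordinary scores can have mean squared error of strictly larger order when $q\ge p$ (VRS) or $q>p$ (FDH). The sequences $\epsilon_n$ and $\delta_n$ are chosen for the asymptotic argument and are not tuned for small samples.

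## 6 Mathematical Details

### 6.1 Proof of Lemma 2.1

The map $(u,t)\mapsto\xi_t(u)$ is a $C^2$ diffeomorphism. The radial sections of $\mathcal D$ are bounded intervals starting at the frontier. This gives Assumption 2.3.

The set $\mathcal D_t=\{(x,y)\in\mathcal D\mid(x/(1+t),y)\in\mathcal D\}$ is convex, and $\mathcal U_t=u(\mathcal D_t)$. Fix a closed ball $B$ in the interior of $\mathcal D$. Then $B\subset\mathcal D_t$ for small $t$.

Fix $u_0\in\mathcal U$. The derivative of $u(\cdot)$ is onto. By the implicit function theorem, there is a closed ball $B'\not\ni0$ such that
$$u\big((1-\lambda)\xi+\lambda B\big)\supset u(\xi)+\lambda B'$$
for all $\xi$ near $\xi_0(u_0)$ and all small $\lambda>0$. Taking $\xi=\xi_t(u)$ gives $u+\lambda B'\subset\mathcal U_t$ for $u\in\mathcal U_t$ near $u_0$.

For $\xi\in\mathcal D$, the points of $(1-\lambda)\xi+\lambda B$ are at distance at least $c\lambda$ from $\partial\mathcal D$. Thus also $u+\lambda B'\subset\mathcal U_{c\lambda}$ for $u\in\mathcal U$ near $u_0$. By compactness, this proves the first requirement of Assumption 2.4.

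Near a point $u_0$ of the edge, direct the $s$-axis toward the center of $B'$. The two cone properties show that $\mathcal U_t$ is locally the epigraph of a function $\psi_t$, Lipschitz uniformly in $t$. For $u_1,u_2\in\mathcal U_t$, the image of the midpoint of $\xi_t(u_1)$ and $\xi_t(u_2)$ lies in $\mathcal U_t$. By Taylor's formula it is within $C|u_1-u_2|^2$ of $(u_1+u_2)/2$. Hence $\psi_t+C|w|^2$ is midpoint convex, and so convex. ∎

### 6.2 Tail bounds

The first lemma uses the entropy argument of Korostelev et al. (1995) and Brunel (2020).

**Lemma 6.1.** *Let $S\subset\mathbb R^d$ be a parallelepiped (VRS) or a cube with sides parallel to the axes (FDH), and let $A\subset S$ be measurable. Each of $n$ independent trials yields either nothing or a point of $A$, with constant subprobability density $\tau$ on $A$. Let $A'$ consist of the $(v,y)\in A$ for which $y$ is outside the convex hull of the outputs obtained (VRS), or is dominated by none of them (FDH). Then*
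$$E|A'|\le C|S|(n\tau|S|)^{-\gamma},$$
*where $C$ depends only on $p$ and $q$.*

**Proof.** The largest section of $S$ at fixed $y$ and the projection of $S$ on the output space have volumes whose product is at most $C|S|$ (Rogers and Shephard, 1958). By John's theorem, an affine map takes the projection into $[0,1]^q$ with image of volume at least $c$. For FDH, a translation and dilation suffice. The outputs then have a subprobability law $\nu$ on $[0,1]^q$ with density at most $a=C\tau|S|$.

Let $H$ be their convex hull or the set they dominate. Then $\tau|A'|=\nu(H^c)$, so we must show $E\nu(H^c)\le Ca(na)^{-\gamma}$. This is trivial if $na\le1$. If $q=1$, exchangeability gives $E\nu(H^c)\le2/(n+1)$.

For $q\ge2$, we use the bracketing bounds for convex sets and lower layers (Dudley, 1999, Sections 8.3–8.4). They give $N\le\exp(C\epsilon^{1-1/\gamma})$ sets such that every $H$ lies in one of them, $H'$, with $|H'\setminus H|\le\epsilon$. The complement of $H'$ contains no sample point, so $\Pr(\nu(H'^c)>x)\le Ne^{-nx}$. Therefore $E\nu(H^c)\le a\epsilon+(1+\log N)/n$. Take $\epsilon=(na)^{-\gamma}$. ∎

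Define the nonincreasing function
$$G_n(t)=\int_{\mathcal U_t}\Pr\big(\Delta(u\mid\mathcal X_n)>t\big)\,du .$$
By Assumption 2.3, $\Pr(M_1>t)\le CG_{n-1}(t)$. Put $t^*=n^{-1/(m+1)}$ for VRS and $t^*=n^{-1/m}$ for FDH.

**Lemma 6.2.** *Let $0<t\le1$. For FDH,*
$$G_n(t)\le C\{e^{-cnt^m}+(nt^p)^{-\gamma}\}.\tag{6.1}$$
*For VRS,*
$$G_n(t)\le C\{e^{-cnt^{(m+1)/2}}+(nt^{m/2})^{-1}+(nt)^{-2/m}\},\tag{6.2}$$
$$G_n(t)\le C(nt^p)^{-\gamma}\qquad\text{if }t\ge t^*.\tag{6.3}$$

**Proof.** By monotonicity it suffices to bound $G_n(Kt)$ for small $t$ and some constant $K$. The design points of observations with $T_j\le t$ have subprobability density at least $ct$ on $\mathcal U_t$. Thin them so that the *retained* points have density exactly $ct$ there. We have $\Delta(u)\le Kt$ in either of two situations:

- **(a)** a retained point within distance $Ct$ of $u$ has outputs at least $y$, or, for VRS, a convex combination of such points does;
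- **(b)** for VRS, $u$ is a convex combination of retained points within distance $C\sqrt t$.

In (a), each point used has $X_j\le(1+Kt)\phi(u)$. In (b), Taylor's formula gives $\sum_j\omega_j\phi(U_j)=\phi(u)+O(t)$, where $\omega_j$ are the weights. Both steps use the positivity of $\phi$.

*FDH.* At distance at least $Ct$ from $\partial\mathcal U_t$, (a) fails with probability at most $e^{-cnt^m}$. The rest of $\mathcal U_t$ is covered by $O(t^{1-d})$ cubes of side $t$. By (a) and Lemma 6.1, together they contribute at most $Ct(nt^m)^{-1/q}=C(nt^p)^{-\gamma}$.

*VRS, Step 1: slabs.* Let $h\le\sqrt t$. Cover $\partial\mathcal U_t$ by finitely many charts from Assumption 2.4. In each, partition the $w$-space into cubes $Q$ of side $h$. There are affine functions $\ell_Q$ with bounded slopes, and numbers $b_Q\in[h^2,Ch]$, such that
$$|\psi_t-\ell_Q|\le b_Q\ \text{ on the tripled cube }3Q,\qquad\sum_Qh^{d-1}b_Q\le Ch^2.\tag{6.4}$$

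It suffices to check this for a convex Lipschitz function $\psi$. Let $\ell_Q$ support $\psi$ at the center $w_Q$. The error at $w_Q+z$ is at most $\psi(w_Q+z)+\psi(w_Q-z)-2\psi(w_Q)$, which is convex in $z$. On $3Q$ it is thus at most the sum of the second differences at $w_Q$, with step $2dh$, along the coordinate axes. Along each of the $O(h^{2-d})$ rows of centers, these differences telescope to $O(h)$. Adding $h^2$ to each error bound gives (6.4). If $d=1$, take $b_Q=h^2$.

The slabs $S_Q=\{w\in Q,\ |s-\ell_Q(w)|\le2b_Q\}$ therefore number $O(h^{1-d})$, have diameter $O(h)$, and have total volume $O(h^2)$.

*Step 2: points outside the slabs.* Suppose a parallelepiped $S\subset\mathcal U_t$ of diameter $O(h)$ is centered at $u$. If each of its $2^d$ orthants contains a retained point, then (b) holds. So $\Pr(\Delta(u)>Kt)\le2^de^{-cnt|S|}$.

At distance at least $\sqrt d\,h$ from $\partial\mathcal U_t$, take a cube of side $h$. Any other point outside the slabs has $w\in Q$ and $s=\ell_Q(w)+b_Q+a$, with $h^2\le a\le Ch$. By (6.4), it is the center of a parallelepiped in $\mathcal U_t$ with volume $2a(2h)^{d-1}$. Integrating over $a$ and $w$ gives
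$$G_n(Kt)\le Ce^{-cnth^d}+\frac{Ce^{-cnth^{d+1}}}{nth^{d-1}}+\sum_QE\big|\{u\in S_Q\cap\mathcal U_t\mid\Delta(u)>Kt\}\big|.\tag{6.5}$$
Bounding the sum by $Ch^2$ and taking $h=\min\{\sqrt t,(nt)^{-1/m}\}$ proves (6.2).

*Step 3: large $t$.* Now take $h=t$, and suppose $N=nt^{m+1}\ge c$. The first two terms of (6.5) are at most $Ct^2N^{-\gamma}$. The slabs now have diameter $O(t)$, so (a) and Lemma 6.1 apply in each. By Hölder's inequality, the sum is at most
$$C(nt)^{-\gamma}\sum_Q|S_Q|^{1-\gamma}\le C(nt)^{-\gamma}\,t^{(1-d)\gamma}\,t^{2(1-\gamma)}=Ct^2N^{-\gamma}.$$
Finally, $t^2N^{-\gamma}=(nt^p)^{-\gamma}$. ∎

Put $t_n=n^{-\kappa}\log n$. The exponential terms in (6.1)–(6.2) are negligible for $t\ge t_n$. In both cases $t^*(nt^{*p})^{-\gamma}=n^{-\kappa^*}$. For VRS, the last two terms of (6.2) have integral $O(n^{-\kappa^*}\log n)$ over $[n^{-\kappa},t^*]$. Hence, uniformly in $\epsilon\in[t_n,1]$,
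$$\int_{t_n}^\epsilon G_n(t)\,dt\le\widetilde O(n^{-\kappa^*})+C\,1\{p\gamma<1\}\,\epsilon^{1-p\gamma}n^{-\gamma}.\tag{6.6}$$
Similarly, using $G_n\le C$ on $[0,n^{-\kappa}]$,
$$\int_0^\epsilon tG_n(t)\,dt\le Cn^{-2\kappa}+C\int_{t^*}^{\max(\epsilon,t^*)}t(nt^p)^{-\gamma}\,dt.\tag{6.7}$$

### 6.3 Interior points

The next lemma is the interior expansion of KSW, which builds on Park et al. (2000) and Kneip et al. (2008). We prove it under the present assumptions. Put $h_n=\sqrt{t_n}$ for VRS and $h_n=t_n$ for FDH. Then
$$nt_nh_n^d=(\log n)^{1/\kappa},\qquad t_nh_n=\widetilde O(n^{-\kappa^*}).$$
Let $\mathcal I_n$ consist of the points of $\mathcal U$ at distance at least $Ah_n$ from the edge, where $A$ is a large constant. Then $\Pr(U\notin\mathcal I_n)=O(h_n)$.

**Lemma 6.3.** *The following hold uniformly in $u\in\mathcal I_n$ for $\Delta=\Delta(u\mid\mathcal X_{n-1})$.*

*(i) Outside an event of negligible probability, $\Delta\le t_n$, and $\Delta$ is unchanged if only observations with $|U_j-u|\le Ah_n$ and $T_j\le At_n$ are kept.*

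*(ii) $E\min(\Delta,t_n)=g(u)n^{-\kappa}+\widetilde O(n^{-\kappa^*})$, where $g$ is bounded above and away from zero on $\mathcal U$.*

**Proof.** For large $A$, Assumption 2.4 places the local parts of $\Psi$ used below inside the support.

*FDH.* Since the normal has no zero component, the points of $\Psi$ near $\xi_0(u)$ that dominate $\xi_t(u)$ lie within $Ct$ of $\xi_0(u)$. There are no distant ones, because free disposability puts the whole segment from such a point to $\xi_t(u)$ in $\Psi$. The dominating set differs by volume $O(t^{m+1})$ from the simplex cut off by the tangent plane. Thus, for $t\le t_n$,
$$\Pr(\Delta>t)=\big\{1-a(u)t^m(1+O(t))\big\}^{n-1},$$
with $a$ bounded above and away from zero. This gives (i), and integration gives (ii) with $g=\Gamma(1+1/m)a^{-1/m}$.

*VRS.* Choose affine coordinates $(z,\zeta)\in\mathbb R^d\times\mathbb R$ in which $\xi_t(u)=(0,t)$ and the frontier is $\zeta=|z|^2+O(|z|^3)$. These maps and their inverses can be taken uniformly bounded. Near the origin, the density on $\Psi$ is $a(u)+O(|z|+\zeta)$, with $a$ bounded above and away from zero.

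Let $B_n=\{|z|\le Kh_n,\ 0\le\zeta\le K^2t_n\}$ and $c_1=1/(4\sqrt d)$. Let $\mathcal E$ be the event that each of the $2^d$ boxes
$$\{c_1h_n\le\pm z^k\le2c_1h_n\text{ for all }k,\quad t_n/2\le\zeta\le t_n\}$$
contains an observation. Its complement has negligible probability.

Let $\Delta^\circ$ be the minimum of $\sum\omega_j\zeta_j$ subject to $\sum\omega_jz_j=0$, over probability weights on the observations in $B_n$. On $\mathcal E$ we have $0\le\Delta^\circ\le t_n$. By duality, some affine $\ell$ with $\ell(0)=\Delta^\circ$ satisfies $\ell(z_j)\le\zeta_j$ for these observations. Also $\ell\le t_n$ on $[-c_1h_n,c_1h_n]^d$, so its slope is $O(h_n)$.

Locally $\zeta\ge|z|^2/2$ on $\Psi$. For large $K$, the convex set $\Psi\cap\{\zeta\le\ell(z)\}$, which contains the origin, therefore lies in $B_n$. Hence all observations lie in the half-space $\{\zeta\ge\ell(z)\}$. This half-space is closed under disposal, since otherwise a disposal ray from the origin would stay in that bounded set. So $\Delta=\Delta^\circ$ on $\mathcal E$, proving (i).

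The same localization applies to a Poisson process of intensity $na(u)$ on $\{\zeta\ge|z|^2\}$. By scaling, the value of the unrestricted program for this process has the law of $(na(u))^{-\kappa}\Delta^*$. Here $\Delta^*>0$ is the value at unit intensity, and the box argument gives $\Pr(\Delta^*>t)\le Ce^{-ct^{1/\kappa}}$.

On $B_n$, the total variation distance between the sample and the Poisson process is at most $n\Pr(B_n)^2$ plus the $L^1$ distance between their intensities. This is $\widetilde O(1/n)+O(nt_nh_n^{d+1})=\widetilde O(h_n)$. The two truncated expectations therefore differ by $\widetilde O(t_nh_n)$. This proves (ii) with $g=a^{-\kappa}E\Delta^*$. ∎

### 6.4 Proofs of Theorem 3.1 and Lemma 4.1

Write $e_i=e_i^\circ+e_i^\partial$, where $e_i^\circ=\theta_i\min(M_i,t_n)1\{U_i\in\mathcal I_n\}$. Replacing $M_1$ by $\Delta_1$ changes $Ee_1^\circ$ by at most $t_n\Pr(T_1\le t_n)=O(t_n^2)$. Lemma 6.3 then gives
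$$Ee_1^\circ=C_0n^{-\kappa}+\widetilde O(n^{-\kappa^*}),\qquad C_0=E[\theta_1g(U_1)].\tag{6.8}$$
Since $\theta_i\le1/(1+M_i)$, for large $n$
$$0\le e_i^\partial\le t_n1\{U_i\notin\mathcal I_n\}+2\big(\min(M_i,1)-t_n\big)_+.\tag{6.9}$$
Taking expectations and using (6.6) gives the upper bound in (3.1).

A default firm outside $\mathcal I_n$ has $e_i^\partial=1-\theta_i$, and default inside $\mathcal I_n$ has negligible probability. This gives the lower bound.

For (3.2), use $e_1\le\min(M_1,1)$ and (6.7) with $\epsilon=1$. The function $t^2(nt^p)^{-\gamma}$ equals $n^{-\gamma}$ at $t=1$. At $t=t^*$ it equals $n^{-2\kappa}$ for VRS and $n^{-3\kappa}$ for FDH. Integration produces a logarithm only if $p\gamma=2$, and for FDH that logarithm is absorbed by $n^{-2\kappa}$. Theorem 3.1 follows.

For Lemma 4.1, set $Z_n=n^{-1}\sum_ie_i^\partial$. The right side of (6.9) can only increase when reference observations are deleted. Split observations $3,\dots,n$ into two nearly equal groups, and use one group for firm 1 and the other for firm 2. The resulting bounds are independent. By (6.6),
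$$Ee_1^\partial e_2^\partial\le\{\widetilde O(n^{-\kappa^*})+O(n^{-\gamma})\}^2 .$$
The diagonal terms contribute $o(1/n)$ to $EZ_n^2$. This bounds $\|Z_n\|_2$.

In view of (6.8), it remains to show $\operatorname{VAR}(\sum_ie_i^\circ)=o(n)$. Replace each $e_i^\circ$ by its localized version from Lemma 6.3(i), at negligible cost. Deleting observation $j$ then changes the sum by at most
$$t_n\big(1+N_j1\{T_j\le At_n\}\big),\qquad N_j=\#\{i\ne j\mid|U_i-U_j|\le Ah_n\}.$$
Here $E(N_j^2\mid U_j,T_j)\le C(nh_n^d)^2=\widetilde O(t_n^{-2})$ and $\Pr(T_j\le At_n)=O(t_n)$. The inequality of Efron and Stein (1981) bounds the variance by $n\widetilde O(t_n)=o(n)$. ∎

### 6.5 Proof of Theorem 3.2

Let $\Psi$ be the free disposal hull in $\mathbb R_+^m$ of the ball $\{|x-\mathbf 1|^2+|y|^2\le1\}$. Fix a point $(x_0,y_0)$ of the sphere with $0<x_0<\mathbf 1$ and $y_0>0$, and let $v_0$ be its input mix. For an integer $k\ge1$, small $r$ and large $L$, take the uniform distribution on
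$$\mathcal D=\big\{(x,y)\in\Psi\ \big|\ |y-y_0|^2+|x|_1|v-v_0|^{2k}\le r^2,\ \ |x|^2+|y|^2\le L^2\big\}.$$

The function $|x|_1|v-v_0|^{2k}$ is the perspective of a strictly convex function. It is therefore convex, and strictly convex on segments along which $v$ varies. The frontier near $(x_0,y_0)$ is spherical. So open segments between points of $\mathcal D$ with different $u$ are interior to $\mathcal D$. Radial contraction to the frontier preserves both constraints. The KSW conditions and the hypotheses of Lemma 2.1 hold.

Let $a=r-|y-y_0|$ and $\beta=(p-1)/(2k)$. The section of $\mathcal D$ at $y$ has volume of exact order $a^\beta$, and so does its part with $T\ge1$. Consider a firm with $T\ge1$, with $b\le a\le2b$, and with the direction of $y-y_0$ in a small fixed neighborhood of $\mathbf 1/\sqrt q$. Such firms have probability at least $cb^{1+\beta}$.

For VRS, the firm is efficient by default if no other output vector falls in the cap cut off at $y$ orthogonally to $y-y_0$. For FDH, replace the cap by the orthant above $y$. Either region has probability $O(b^{\beta+1/\gamma})$. Taking $b=n^{-1/(\beta+1/\gamma)}$ yields
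$$\Pr(\Delta_1=\infty,\ T_1\ge1)\ge cn^{-(1+\beta)/(\beta+1/\gamma)} .$$
On this event $e_1=1-\theta_1\ge1/2$, while $Ee_1\to0$. The same lower bound therefore holds for $\rho_n^*$ and $\operatorname{VAR}(e_1)$.

The exponent tends to $\gamma$ as $k\to\infty$, and equals $\gamma$ if $p=1$. This proves (ii). For (i), replace the first constraint by $|y-y_0|\le r$ and $|v-v_0|\le r$. The support remains convex, and the argument applies with $\beta=0$.

For (iii), take $\mathcal D=\{(x,y)\in\Psi\mid|y-y_0|\le r\}$, with density $\sum_{k\ge1}2^{-k}f_k$. Let $f_1$ be smooth and positive on $\mathcal D$. For $k\ge2$, let $f_k$ be smooth and supported in
$$\{k\le x\le k+1,\quad r-b_k\le|y-y_0|\le r\}.$$
Let the direction of $Y-y_0$ be uniform under every $f_k$. The sum is locally finite, so the KSW conditions hold.

A firm drawn from $f_k$, $k\ge2$, with $Y>y_0$ has $\theta\le1/2$. It is efficient by default unless another firm's direction is within $C\sqrt{b_k}$ of its own. Choose increasing $n_k$ with $a_{n_k}\le2^{-k-q-2}$. Since $q\ge2$, we can then choose $b_k$ so small that this exception has probability at most $1/2$ when $n=n_k$. At that sample size, $Ee_1\ge2^{-k-q-2}$. ∎

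### 6.6 Proof of Theorem 4.2

Here $\kappa<1/2=\gamma<\kappa^*$. The density of $Y$ is bounded above and away from zero on $\mathcal U$, and $E(1-\theta\mid Y)\ge c$. Default depends only on outputs, so $\rho_n^*\ge c\rho_n$.

*Necessity in (i).* Suppose $\limsup\sqrt n\rho_n>0$. By (3.1), $R_n'=\sqrt nR_n$ is bounded and has upper limit $\overline R>0$. Moreover,
$$\sqrt n\,(E\widehat\mu_n^J-\mu_\theta)=\frac{2^\kappa R_n'-2^{1/2}R'_{n/2}}{2^\kappa-1}.$$
Along a subsequence with $R'_{n/2}\to\overline R$, the upper limit of this expression is at most $(2^\kappa-2^{1/2})\overline R/(2^\kappa-1)<0$. By (4.2), $\sqrt n(\widehat\mu_n^J-\mu_\theta)$ is bounded in $L^2$. So (4.1) would force its mean to zero, a contradiction.

*Sufficiency in (i).* Fix a small $t>0$ and $y\in\mathcal U$. By convexity, $y+t(\mathcal U-y)\subset\mathcal U$. Take the observations with outputs in this set and $T_j\le t$, and dilate their outputs about $y$ by the factor $1/t$. The resulting subprobability density is at least $c_t$ times the density of $Y$, where $c_t>0$ does not depend on $y$.

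After thinning, we obtain a binomial$(n,c_t)$ number of independent copies of $Y$. If they dominate $y$ in the relevant sense, situation (a) of Lemma 6.2 occurs. Integrating over $y$,
$$G_n(Kt)\le C\rho_{[c_tn/2]}+Ce^{-cc_tn}.$$
Thus $\sqrt n\rho_n\to0$ implies $\sqrt nG_n(t)\to0$ for every $t>0$. By (6.6) and (6.9), $\limsup\sqrt nEZ_n\le C\sqrt\epsilon$ for every $\epsilon>0$. Now (4.2) gives (4.1).

*Part (ii).* If $\mathcal U$ has no greatest element, its maximal points form the graph of a strictly decreasing concave function on a nondegenerate interval. On some subarc, the slopes lie in $[-C,-1/C]$. Points within $n^{-1/2}$ below this subarc are dominated only by a region of area $O(1/n)$. Hence $\rho_n\ge cn^{-1/2}$.

If $y^*$ is a greatest element, write $y=y^*-(a,b)$, say with $a\ge b>0$. Form convex combinations of the upper half of the segment from $y$ to $y^*$ with a fixed disc in $\mathcal U$, giving the disc weight $cb$. These points lie in $\mathcal U$, dominate $y$, and fill an area of at least $cab$. So
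$$\rho_n\le C\int_0^C\!\!\int_0^Ce^{-cnab}\,da\,db=O(n^{-1}\log n).$$

*Part (iii).* The convex hull of $n$ uniform points in a three-dimensional polytope misses expected volume $O(n^{-1}\log^2n)$ (Bárány and Larman, 1988). By thinning, the same bound holds for $\rho_n$. Near a curved patch with positive normal, a point within $n^{-1/2}$ of the edge is cut off by a cap with positive normal and volume $O(1/n)$. So $\rho_n\ge cn^{-1/2}$. ∎

### 6.7 Proof of Theorem 5.1

Write $\widetilde e_i=\widetilde\theta_i-\theta_i$. Estimated scores are never below true ones, and Assumption 2.2 gives $\theta(X_i,(Y_i-\epsilon_n\mathbf 1)_+)\ge\theta_i-C\epsilon_n$. For large $n$, therefore,
$$e_i\ge\widetilde e_i\ge\min(e_i,\delta_n/2)\ge e_i^\circ .$$

By Assumption 2.4, the part of $\mathcal U_{c\epsilon_n}$ within $\epsilon_n$ of any point of $\mathcal U$ has volume at least $c\epsilon_n^d$. Except with probability $\exp(-c\log^mn)$, some $j\ne i$ thus has $|U_j-U_i|\le\epsilon_n$ and $T_j\le\epsilon_n$. This observation satisfies
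$$Y_j\ge(Y_i-\epsilon_n\mathbf 1)_+,\qquad X_j\le(1+C\epsilon_n)\theta_iX_i,$$
so $\widetilde e_i\le2\delta_n$. Consequently, by (6.6),
$$0\le E(\widetilde e_1-e_1^\circ)\le\widetilde O(n^{-\kappa^*})+C\int_{t_n}^{3\delta_n}G_{n-1}(t)\,dt=\widetilde O(n^{-\kappa^*}).$$
The last step uses $3\delta_n\le t^*$ for VRS and $3\delta_n=\widetilde O(t^*)$ for FDH.

With (6.8), this proves the bias expansion. The second-moment bound follows from (6.7) with $\epsilon=2\delta_n$. Finally, Lemma 4.1 holds with $Z_n$ replaced by the average of the nonnegative terms $\widetilde e_i-e_i^\circ$. This average is $o_p(n^{-1/2})$ when $\kappa^*>1/2$, which gives (4.1). ∎

## 7 Evidence from an Exactly Solvable Design

Take $p=1$, $q=2$ and $\Psi=\{x\ge1+y^1+y^2\}$. Let $Y$ be uniform on the triangle $\{y\ge0,\ y^1+y^2\le1\}$. Let $\theta$ be independent of $Y$, with density $\lambda s^{\lambda-1}$ on $(0,1)$ for some $\lambda>0$. The choice $\lambda=3$ is the efficiency distribution in KSW's simulations. Both their FDH conditions and Assumptions 2.1–2.4 hold.

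**Theorem 7.1.** *In this design, the FDH estimator satisfies*
$$\frac{\sqrt n\,(\widehat\mu_n^J-\mu_\theta)}{\sigma_\theta}\xrightarrow{\mathcal L}N(-b_\lambda,1),\qquad b_\lambda=2\sqrt\pi\;\frac{2^{1/2}-2^{1/3}}{2^{1/3}-1}\,\sqrt{1+\frac2\lambda}\,.$$

**Proof.** Let $F(t)=1-(1+t)^{-\lambda}$ be the distribution function of $T$. For fixed $\epsilon\in(0,1)$, put
$$W_n=\frac1n\sum_i\int_\epsilon^\infty\theta_i1\{T_i>t\}1\{\Delta_i>t\}\,dt .$$
By (2.1) and (6.6), $\sqrt nE|Z_n-W_n|\le C\sqrt\epsilon+o(1)$.

Write $y=(1-a)(w,1-w)$. Then $a$ has density $2(1-a)$ on $(0,1)$, and $w$ is independent and uniform. The outputs dominating $y$ have probability $a^2$ and lie within distance $a$ of $y$. So the probability $H(a,t)$ of the region dominating $\xi_t(y)$ satisfies $H(a,t)/a^2\to F(t)$ as $a\to0$. Also $H(a,t)\ge c_\epsilon a^2$ for $t\ge\epsilon$. Substituting $a=\alpha/\sqrt n$ and using dominated convergence,
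$$\sqrt n\,\Pr(\Delta_1>t)\to2\int_0^\infty e^{-F(t)\alpha^2}d\alpha=\sqrt{\pi/F(t)} .$$

Now consider two firms. The event $\{\Delta_1>t,\Delta_2>t'\}$ requires the other $n-2$ observations to avoid both dominating regions. For fixed $\alpha_1,\alpha_2$ and $w_1\ne w_2$, these regions are eventually disjoint. The avoidance probability is always at most $e^{-c_\epsilon(\alpha_1^2+\alpha_2^2)}$, after adjusting $c_\epsilon$. Dominated convergence gives
$$\limsup nEW_n^2\le\big(\lim\sqrt nEW_n\big)^2,$$
since the diagonal terms vanish. Thus $\sqrt nW_n$ converges in $L^2$ to a constant. Letting $\epsilon\to0$ and substituting $s=1/(1+t)$,
$$\sqrt nZ_n\xrightarrow{p}\sqrt\pi\int_0^\infty\frac{E[\theta1\{T>t\}]}{\sqrt{F(t)}}\,dt=\frac{\lambda\sqrt\pi}{\lambda+1}\int_0^1\frac{s^{\lambda-1}\,ds}{\sqrt{1-s^\lambda}}=\frac{2\sqrt\pi}{\lambda+1}.$$
The limit of $\sqrt nZ^*_{n/2}$ is $\sqrt2$ times as large. Insert both limits in (4.2), and use $\sigma_\theta^2=\lambda/\{(\lambda+1)^2(\lambda+2)\}$. ∎

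The sample variance of the scores is consistent, because $Ee_1^2\to0$. KSW's root-$n$ interval with normal quantile $z$ therefore has limiting coverage $\Phi(z-b_\lambda)-\Phi(-z-b_\lambda)$. Table 1 evaluates this formula. The entries are limits, not simulation results.

**Table 1: Limiting Coverages of the Root-$n$ Interval using the FDH Estimator**

| $\lambda$ | $\mu_\theta$ | $b_\lambda$ | nominal .90 | nominal .95 | nominal .99 |
|---|---|---|---|---|---|
| 1 | 0.50 | 3.64 | 0.02 | 0.05 | 0.14 |
| 3 | 0.75 | 2.72 | 0.14 | 0.22 | 0.44 |
| 9 | 0.90 | 2.33 | 0.25 | 0.36 | 0.60 |

The 95 percent interval has limiting coverage below 0.45 for every $\lambda$, and this coverage tends to zero as $\lambda\to0$. Default firms push the mean score up, but the jackknifed mean is too low. The jackknife treats the edge term as though it decayed at the slower interior rate, and so overcorrects.

## 8 Conclusions

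Under Assumptions 2.1–2.4, the leading bias of input-oriented VRS and FDH scores is governed by $p+q$, while the worst-case contribution of the edge is governed by $q$. The edge can determine both the remainder of the bias and the order of the variance. It leaves KSW's subsample theorem intact, but it can invalidate their root-$n$ interval in the two critical cases. The modified score restores that interval.

For FDH with positive data, taking reciprocals and exchanging inputs with outputs turns the output orientation into the input orientation. For reciprocal output-oriented FDH scores, the critical case is therefore the familiar one of two inputs and one output.

We have not treated constant returns, directional measures or the output-oriented VRS estimator, and we have not identified a limiting shift in the critical VRS case. Results for tests, aggregates and second-stage regressions that use the remainder should be checked against (3.1) when $\gamma<\kappa^*$.
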